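# Mini-Batch Signum and Lion Can Reach the Exact Maximum Margin With Fixed Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, full-batch Signum and Muon maximize the margin in the norm that defines their update. With mini-batches, the known guarantees miss the maximum by an amount that vanishes only as the momentum $\beta$ tends to 1, and the exact results use variance reduction. Is this loss real for a fixed dataset and a fixed $\beta$? Following the approach of Zhang et al. (2022) to Adam, we fix the dataset before choosing $\beta$. We prove that on every separable dataset, shuffled Signum and Lion attain *exactly* the maximum $\ell_\infty$-margin once the momentum exceeds a data-dependent threshold. This holds for every polyhedral norm, batch size and sequence of permutations, with no uniqueness or nondegeneracy assumption. With a small constant stepsize, the margin gap is $O(1/t)$. The threshold must depend on the data, and shuffling is necessary: under sampling with replacement, one dataset defeats every $\beta$. For the Euclidean norm every $\beta>0$ works. For all remaining $\ell_r$ norms, and for Muon, one dataset again defeats every $\beta$. On nondegenerate data Muon's limiting gap is $O((1-\beta)^2)$, and this order is attained.

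## 1 Introduction

The implicit bias of an optimizer is usually studied first on the linear classification problem

$$
\min_{w}\ L(w)=\sum_{i=1}^N \ell_i(w),\qquad \ell_i(w)=\log\Big(1+\sum_{j\in J_i}e^{-\langle a_j,w\rangle}\Big). \tag{1}
$$

In logistic regression, sample $i$ contributes the single vector $y_ix_i$. In multiclass cross-entropy, $w$ is a matrix and sample $i$ contributes $(e_{y_i}-e_c)x_i^\top$ for each wrong class $c$. On separable data the iterates go to infinity, and the optimizer decides in which direction.

For full-batch methods the answer is clean. Signum (Bernstein et al., 2018) maximizes the $\ell_\infty$-margin and Muon (Jordan et al., 2024) maximizes the spectral-norm margin (Fan et al., 2025). In practice, these methods and Lion (Chen et al., 2023) run on shuffled mini-batches. There, the guarantees of Baek et al. (2025) and Li et al. (2026) take the following form.

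> *For every tolerance, the limiting margin is within that tolerance of the maximum if $\beta$ is close enough to 1.*

This does not identify the limit of any single run, because a smaller tolerance asks for a larger $\beta$. Li et al. (2026) remove the gap by adding variance reduction, which changes the algorithm. The gap also appears unavoidable: for every $\beta$ there is a two-sample dataset on which Signum loses a margin of order $1-\beta$ (Proposition 3.4).

That dataset, however, is built after $\beta$ is chosen. Zhang et al. (2022) noticed the same feature in the divergence example of Reddi et al. (2018) for Adam. They showed that the picture changes when the finite sum is fixed first, because a long moving average then sees every sample in nearly the right proportion. We ask whether the same change of order decides the implicit bias.

> *On a fixed dataset, can a fixed momentum recover the maximum margin exactly?*

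We answer this question for all $\ell_r$ norms and for the spectral norm.

- For every polyhedral norm, which includes Signum and Lion, the answer is yes on every separable dataset once the momentum is large enough (Theorem 3.1). For the Euclidean norm it is yes for every $\beta>0$ (Theorem 3.2).
- For Muon, and for $\ell_r$ with $r\notin\{1,2,\infty\}$, the answer is no (Propositions 3.5 and 3.6). On nondegenerate data Muon's gap is at most quadratic in $1-\beta$, while earlier bounds are linear (Theorem 3.3).
- The result for Signum has three further features. **(1) Phase transition.** On one dataset, the limiting gap is positive for small $\beta$ and zero on a whole interval of large $\beta$. **(2) Dependence on sampling.** This interval disappears under sampling with replacement. **(3) Constant stepsizes.** No decay is needed, and the gap is then $O(1/t)$.

## 2 Preliminaries

### 2.1 Review of Signum, Lion and Muon

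Fix a norm $\|\cdot\|$ with unit ball $\mathcal B$ and dual norm $\|\cdot\|_*$. Let $J$ be the disjoint union of the finite sets $J_i$. Define

$$
R=\max_{j\in J}\|a_j\|_*,\qquad \gamma=\max_{w\in\mathcal B}\min_{j\in J}\langle a_j,w\rangle,\qquad \operatorname{gap}(w)=\gamma-\frac{\min_j\langle a_j,w\rangle}{\|w\|}.
$$

An *epoch* consists of $n$ consecutive steps whose mini-batches $B_t$ partition the samples. The partition and its order may change arbitrarily between epochs. This covers cyclic order, single shuffling and random reshuffling.

**Algorithm 1.** Choose $w_0$, set $m_{-1}=0$, and for $t=0,1,\dots$ compute

$$
\begin{aligned}
g_t&=-\sum_{i\in B_t}\nabla\ell_i(w_t), & m_t&=\beta m_{t-1}+(1-\beta)g_t,\\
u_t&\in\arg\max_{u\in\mathcal B}\ \langle(1-\nu)m_t+\nu g_t,\,u\rangle, & w_{t+1}&=w_t+\eta_tu_t .
\end{aligned}
$$

Here $\beta,\nu\in[0,1)$. Dividing $g_t$ by a fixed batch size has no effect on the iterates.

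Signum uses the entrywise $\ell_\infty$ norm with $\nu=0$. Lion without weight decay uses the same norm with $\beta=\beta_2$ and $\nu=1-\beta_1/\beta_2$, for $0<\beta_1\le\beta_2$. Muon with exact orthogonalization uses the spectral norm and takes $u_t=UV^\top$ from the reduced singular value decomposition. Its Nesterov form has $\nu=1-\beta$.

We make two assumptions throughout.

**Assumption 2.1.** The data are separable, that is, $\gamma>0$.

**Assumption 2.2.** The stepsizes are positive, $T_t:=\sum_{s<t}\eta_s\to\infty$, and $\eta_t\le\eta$ for all large $t$.

If $\eta_t\to0$, then $\eta$ may be taken arbitrarily small. The hyperparameters enter our bounds through

$$
\varepsilon:=n(1-\beta)+n\nu+\frac{R\eta}{1-\beta}. \tag{2}
$$

Write $Aw=(\langle a_j,w\rangle)_{j\in J}$, and let $\mathcal P$ be the probability simplex on $J$. By the minimax theorem, $\gamma$ is the minimum over $\mathcal P$ of

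$$
\varphi(p):=\|A^\top p\|_*=\max_{u\in\mathcal B}\langle p,Au\rangle .
$$

We call the set $\mathcal P^*$ of minimizers the *dual solution set*.

### 2.2 Related Works

**Full-batch methods.** Soudry et al. (2018) found the $\ell_2$ bias of gradient descent, and Gunasekar et al. (2018) treated steepest descent in general norms. Zhang, Zou and Cao (2024) proved the $\ell_\infty$ bias of Adam. Fan et al. (2025) obtained a $\tilde O(t^{-1/2})$ margin gap for normalized steepest descent with and without momentum.

**Mini-batch methods.** SGD keeps the $\ell_2$ bias under sampling with or without replacement (Nacson et al., 2019). The two closest works to ours are the following.

- Baek et al. (2025) show that per-sample Adam departs from its full-batch bias. For cyclic Signum they prove the statement displayed in Section 1.
- Li et al. (2026) study entrywise and Schatten norms under reshuffling. Their momentum bound leaves a gap proportional to $1-\beta$ times a polynomial in $n$. They also give failure examples without momentum.

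Kim et al. (2026) analyze reshuffled Adam through a proxy for the limit in which both momentum parameters tend to 1. To our knowledge, exact margin maximization at fixed momentum had been neither proved nor disproved for mini-batch Signum, Lion or Muon.

**Ideas we borrow.** The order of quantifiers and the epoch-by-epoch count of momentum weights come from Zhang et al. (2022), who call the count the "color-ball" model. We use a pathwise version of it. Multiplicative control of past loss derivatives appears in Zhang, Zou and Cao (2024) and Baek et al. (2025).

Relative entropy to a dual solution is a standard potential (Freund and Schapire, 1999; Ji and Telgarsky, 2021). Our two classes of vertices form the strictly complementary partition of Goldman and Tucker (1956). Mangasarian and Meyer (1979) showed that small perturbations of a linear program can preserve optimality, and Theorem 3.1 is a dynamical counterpart. Theorem 3.2 adapts the perceptron-type argument of Ji and Telgarsky (2019).

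### 2.3 The Importance and Difficulties of Removing the Margin Gap

A guarantee with a residual gap cannot tell whether mini-batching changes the learned classifier. The existing bounds have the same form for Signum and Muon, although the two methods turn out to behave differently.

The difficulty is that the momentum error never vanishes relative to the gradient. With fixed $\beta$, a sample has more weight just after its visit than just before it, however small the stepsize is. The sign map is discontinuous, so this error can change the update by a constant amount. The dual weights need not converge either, and the dual problem may have many solutions.

## 3 Main Results

### 3.1 Convergence Results

A norm is *polyhedral* if its unit ball is a polytope. The results of this subsection hold for every initial point, every sequence of epochs and every tie-breaking rule.

**Theorem 3.1.** *Let the norm be polyhedral. There is $\varepsilon^*>0$, depending only on the data and the norm, such that if $\varepsilon\le\varepsilon^*$, then each run of Algorithm 1 satisfies*

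$$
\min_j\langle a_j,w_t\rangle\ \ge\ \gamma T_t-C\qquad\text{for all }t
$$

*with some finite $C$. Consequently $\operatorname{gap}(w_t)=O(1/T_t)$, and $w_t/\|w_t\|$ is within $O(1/T_t)$ of the set of maximum-margin classifiers.*

**Remark 1: the choice of $\beta$.** The threshold is given in (12). For Signum with vanishing stepsizes, any $\beta>1-\varepsilon^*/n$ works. The momentum must therefore remember more than one epoch. Proposition 3.4 shows that both the factor $1/n$ and the dependence on the data are necessary.

**Remark 2: the choice of stepsize.** A constant stepsize that is a small multiple of $(1-\beta)/R$ is allowed, and it gives $\operatorname{gap}(w_t)=O(1/t)$. This rate cannot be improved in general (Appendix B.1).

**Remark 3: boosting.** The proof uses the algorithm only through the conclusion of Lemma C.1. For full-batch normalized steepest descent on the exponential loss, that conclusion holds directly with $\varepsilon=R\eta$ when $R\eta\le1/100$. Hence boosting with a small fixed step attains the exact maximum $\ell_1$-margin. Rosset et al. (2004) and Telgarsky (2013) obtain this margin in the limit of vanishing steps.

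In the Euclidean case there is no threshold.

**Theorem 3.2.** *Let the norm be Euclidean, $0<\beta<1$ and $2R\eta<1-\beta$. Then $w_t/\|w_t\|$ converges to the maximum-margin classifier at the rate $O(\sqrt{\log T_t/T_t})$.*

For the spectral norm, call the data *nondegenerate* if they satisfy the following uniqueness and strict complementarity conditions.

1. The dual solution $p^*$ is unique.
2. Every maximum-margin classifier $w\in\mathcal B$ has $\langle a_j,w\rangle>\gamma$ whenever $p_j^*=0$.
3. Some maximum-margin classifier lies in the relative interior of the face $F=\{u\in\mathcal B:\langle p^*,Au\rangle=\gamma\}$.

The matrix $A^\top p^*$ may have any rank.

**Theorem 3.3.**

*(a) For any norm, if $\varepsilon\le\gamma/(100R)$, then $\limsup_t\operatorname{gap}(w_t)\le5R\varepsilon$.*

*(b) For the spectral norm and nondegenerate data, there are $\bar\varepsilon,C>0$, depending only on the data, such that $\limsup_t\operatorname{gap}(w_t)\le C\varepsilon^2$ whenever $\varepsilon\le\bar\varepsilon$.*

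### 3.2 Non-Convergence Results

In this subsection $w_0=0$, $\nu=0$, the stepsizes are nonincreasing, and $4R\eta\le1-\beta$. The last condition holds for every vanishing schedule.

For $n\ge2$ and $0<\rho<1$, consider logistic regression with batch size one on the $n$ vectors

$$
a_+=(1,\ \rho+1,\ \rho-1),\qquad a_-=(1,\ \rho-1,\ \rho+1),\qquad n-2\text{ copies of }(3,0,0). \tag{3}
$$

For the $\ell_\infty$ norm, $R=3$ and $\gamma=1+2\rho$.

**Proposition 3.4.** *Run Signum on (3).*

*(a) If $17\rho<\min\{1,n(1-\beta)\}$, then $\liminf_t\operatorname{gap}(w_t)\ge2\rho/n$ for every sequence of permutations.*

*(b) If the samples are instead drawn independently and uniformly, then for every $\beta\in[0,1)$ we have $\liminf_t\operatorname{gap}(w_t)>0$ almost surely.*

For $\rho<1/17$, part (a) and Theorem 3.1 give a phase transition on a single dataset. The next two results show that in other geometries a large $\beta$ does not remove the gap.

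**Proposition 3.5.** *Let $1<r<\infty$ and $r\ne2$. Run Algorithm 1 with the $\ell_r$ norm and batch size one on $a_+=(2,0,1)$ and $a_-=(0,2,1)$. For every $\beta\in[0,1)$ and every sequence of permutations, $\liminf_t\operatorname{gap}(w_t)>0$.*

For Muon we use three classes and two fixed mini-batches of (feature, label) pairs:

$$
B_\pm=\Big\{\big((1,0,0),\,1\big),\ \ \big((-\tfrac14,1,\pm1),\,2\big),\ \ \big((-\tfrac14,-1,\mp1),\,3\big)\Big\}. \tag{4}
$$

**Proposition 3.6.** *The dataset (4) is nondegenerate. For every $\beta\in[0,1)$ and every order of the two batches in each epoch, Muon satisfies*

$$
\liminf_t\operatorname{gap}(w_t)\ge(1-\beta)^2/4000 .
$$

Together with Theorem 3.3(b), this shows that with vanishing stepsizes Muon's limiting gap on (4) is $\Theta((1-\beta)^2)$ as $\beta\to1$.

## 4 Reconciling Our Results with Baek et al. (2025) and Li et al. (2026)

The earlier bounds are linear in $1-\beta$, while our gap for Signum is zero. Each is sharp for its own order of choices.

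**Case I: $\beta$ is chosen before the data.** Take $n=2$ and $\rho=(1-\beta)/18$ in (3). Proposition 3.4(a) gives a gap of at least $(1-\beta)/18$, although $R=3$ and $\gamma\ge1$. So a bound that is uniform over such datasets cannot be better than linear in $1-\beta$.

**Case II: $\beta$ is chosen after the data.** The outcome now depends on the norm and on the sampling scheme, as Table 1 shows.

*Table 1: Behavior in Case II, with vanishing stepsizes and $\nu=0$.*

| Norm | Sampling | Limiting gap |
|---|---|---|
| Euclidean | shuffling | zero on all data, for all $\beta>0$ |
| polyhedral, including $\ell_1$ and $\ell_\infty$ | shuffling | zero on all data, for large $\beta$ |
| $\ell_\infty$ | with replacement | positive on one dataset, for all $\beta$ |
| $\ell_r$ with $r\notin\{1,2,\infty\}$ | shuffling | positive on one dataset, for all $\beta$ |
| spectral | shuffling | $O((1-\beta)^2)$ on nondegenerate data, attained on one dataset |

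## 5 Proof Ideas for the Convergence Result

Let $p(w)$ be the softmax of $-Aw$. We want the smallest margin to grow at speed $\gamma$, up to a bounded total loss. There are two obstacles.

**Issue I: stale and uneven weights.** The momentum mixes gradients from many iterates. It also weights the samples according to when they were last seen.

**Issue II: a persistent error.** Even if the momentum has relative error $\varepsilon$, a descent argument loses $O(\varepsilon)$ per unit of time. This gives only Theorem 3.3(a).

**Solution to Issue I.** Give each sample its own color. Every epoch contains each color exactly once, so a long moving average gives all colors nearly the same total weight. As a result, $u_t$ is an *exact* best response to a dual vector that is within a factor $1\pm O(\varepsilon)$ of $p(w_t)$. This holds at every late step. Under sampling with replacement it fails at a positive fraction of the steps.

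**Solution to Issue II.** Call a vertex of $\mathcal B$ *good* if it earns exactly $\gamma$ against every dual solution, and *bad* otherwise. We compare two dual solutions:

- a fixed one, $p^\circ$, against which every bad vertex loses at least some $\Delta>0$;
- a moving one, the entropy projection of $p(w)$ onto $\mathcal P^*$.

A good vertex loses nothing against either. Once $p(w)$ is near $\mathcal P^*$, any vertex that the algorithm plays loses at most $\Delta/2$ against the moving solution. So the loss against the moving solution is at most half the loss against $p^\circ$.

This comparison has no additive error term. It yields a potential, made of the soft margin and the two relative entropies, that grows at speed at least $\gamma$.

## 6 Conclusions

Once the dataset is fixed, shuffling and a large fixed momentum give Signum and Lion exactly the maximum margin. Muon has no such guarantee, although its loss is quadratic in $1-\beta$ on nondegenerate data.

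Our results concern linear models, and the threshold $\varepsilon^*$ can be small. We have not determined the order of Muon's gap on degenerate data, or the limiting classifier of Signum below the threshold.

## Appendix Organization

- Appendix A counts the momentum weights.
- Appendix B proves the non-convergence results.
- Appendix C sets up the dual dynamics.
- Appendix D proves Theorem 3.1.
- Appendix E proves Theorems 3.2 and 3.3.

## A A Pathwise Color-Ball Lemma

For $j\in J_i$, put $c_j(w)=e^{-\ell_i(w)}e^{-\langle a_j,w\rangle}$. Then

$$
-\nabla\ell_i=\sum_{j\in J_i}c_ja_j,\qquad \sum_{j\in J_i}c_j=1-e^{-\ell_i}.
$$

Each $\log c_j$ is $2R$-Lipschitz. So is the logarithm of any positive combination of the $c_j$.

For $0<\beta<1$, write $\delta=1-\beta$, $\lambda=-\log\beta\ge\delta$ and $\lambda_\pm=\lambda\pm2R\eta$.

**Lemma A.1.** *Suppose $\lambda_->0$. Let $\log h$ be $2R$-Lipschitz, and let $I$ be a set containing exactly one step of each epoch. For all large $t$,*

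$$
\frac{e^{-2n\lambda_+}}{n\lambda_+}\ \le\ \sum_{s\in I,\ s\le t}\beta^{t-s}\frac{h(w_s)}{h(w_t)}\ \le\ 2+\frac1{n\lambda_-}.
$$

*Proof.* Choose $t_0$ such that $\eta_s\le\eta$ for $s\ge t_0$. For $t_0\le s\le t$, the summand lies between $e^{-\lambda_+(t-s)}$ and $e^{-\lambda_-(t-s)}$. The terms with $s<t_0$ total $O(e^{-\lambda_-t})$.

The current epoch contributes between 0 and 1. The visit made $k\ge1$ epochs earlier has age between $(k-1)n$ and $(k+1)n$. Up to $o(1)$, the sum therefore lies between

$$
\sum_{k\ge1}e^{-(k+1)n\lambda_+}=\frac{e^{-2n\lambda_+}}{1-e^{-n\lambda_+}}
\qquad\text{and}\qquad
1+\sum_{k\ge1}e^{-(k-1)n\lambda_-}=2+\frac1{e^{n\lambda_-}-1}.
$$

The strict inequalities $1-e^{-x}<x<e^x-1$ for $x>0$ absorb the $o(1)$ terms. ∎

## B Proofs of Propositions 3.4–3.6

Each example has two distinguished mini-batches, labeled $+$ and $-$. They carry weights $h_\pm$ that are positive combinations of the $c_j$. Put

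$$
Q_t^\pm=(1-\beta)\sum_{s\le t:\ B_s\text{ is }\pm}\beta^{t-s}h_\pm(w_s),\qquad
\zeta_t=\frac{Q_t^+-Q_t^-}{Q_t^++Q_t^-},\qquad \xi=\min\{1,n(1-\beta)\}.
$$

Set $\zeta_t=0$ if its denominator vanishes.

**Lemma B.1.** *Under shuffling and the conditions of Section 3.2,*

$$
\sum_{s<t}\eta_s\,\mathbf 1\{|\zeta_s|\ge\xi/17\}\ \ge\ T_t/n-O(1).
$$

*Proof.* We first show that every late epoch has a step with $|\zeta|\ge\xi/17$. If $\beta=0$, then $|\zeta|=1$ at each distinguished visit.

Let $\beta>0$, so that $\lambda_-\ge\delta/2$. Let $t$ be the later of the two distinguished visits in a late epoch, say a visit to $+$. Then $t-1$ is in the same epoch. By Lemma A.1,

$$
Q_t^+\le\delta h_+(w_t)\Big(2+\frac2{n\delta}\Big)\le\frac4\xi\,\delta h_+(w_t).
$$

Hence $\beta Q_{t-1}^+=Q_t^+-\delta h_+(w_t)\le(1-\xi/4)Q_t^+$, while $\beta Q_{t-1}^-=Q_t^-$. So $\log(Q^+/Q^-)$ increases by at least $\xi/4$ at this step. Since $\zeta=\tanh(\frac12\log(Q^+/Q^-))$,

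$$
\max\{|\zeta_{t-1}|,|\zeta_t|\}\ge\tanh(\xi/16)\ge\xi/17 .
$$

Finally, every stepsize in an epoch is at least $1/n$ times the total stepsize of the next epoch. Summing over epochs proves the lemma. ∎

### B.1 Proof of Proposition 3.4

The vector $(1,1,1)$ has margin $1+2\rho$. The average $\bar a=(a_++a_-)/2=(1,\rho,\rho)$ has $\ell_1$ norm $1+2\rho$. Thus $\gamma=1+2\rho$.

Take $h_\pm=c_\pm$. The first coordinate of $m_t$ is always positive, so $\|w_t\|_\infty=T_t$. The other two coordinates are

$$
(Q_t^++Q_t^-)\,(\rho+\zeta_t,\ \rho-\zeta_t).
$$

If $|\zeta_t|>\rho$, they have opposite signs and $\langle\bar a,u_t\rangle=\gamma-2\rho$. At all other steps $\langle\bar a,u_t\rangle\le\gamma$. The smallest margin is at most $\langle\bar a,w_t\rangle$, so

$$
\operatorname{gap}(w_t)\ge\frac{2\rho}{T_t}\sum_{s<t}\eta_s\,\mathbf 1\{|\zeta_s|>\rho\}. \tag{5}
$$

Part (a) follows from Lemma B.1. Also, $|\zeta|=1$ at the first distinguished visit. So (5) always gives $\operatorname{gap}(w_t)=\Omega(1/T_t)$, as claimed in Remark 2.

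For (b), first let $\beta>0$. Almost surely $Q_t^+$ and $Q_t^-$ are both positive for large $t$. Summing the termwise bound in the proof of Lemma A.1 over all past steps gives, for large $t$,

$$
Q_t^+\le\delta h_+(w_t)\Big(\frac1{1-e^{-\lambda_-}}+o(1)\Big)\le3h_+(w_t).
$$

As in Lemma B.1, each late draw of $a_+$ then raises $\log(Q^+/Q^-)$ by at least $\delta/3$.

Choose an integer $k$ with $\tanh(k\delta/12)>\rho$, and cut time into blocks of $k+1$ steps. If a late block draws only $a_+$, then $|\zeta|>\rho$ at its first or last step. For $\beta=0$ this holds with $k=0$.

These block events are independent and have probability $\pi=n^{-(k+1)}$. Let $\omega_i$ be the last stepsize of block $i$. The $\omega_i$ are bounded and have a divergent sum, so $\sum_i\omega_i^2/(\omega_1+\dots+\omega_i)^2<\infty$. By Kolmogorov's strong law, the $\omega$-weighted frequency of the events tends to $\pi$ almost surely.

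By monotonicity, the $\omega_i$ of the blocks completed before time $t$ sum to at least $T_t/(k+1)-O(1)$. Now (5) gives $\liminf_t\operatorname{gap}(w_t)\ge2\rho\pi/(k+1)$. ∎

### B.2 Proof of Proposition 3.5

The average of $a_+$ and $a_-$ is $(1,1,1)$. By the equality case of Hölder's inequality, the unique maximum-margin classifier is $w^*=3^{-1/r}(1,1,1)$.

With $h_\pm=c_\pm$, the momentum is a positive multiple of $(1+\zeta_t,1-\zeta_t,1)$. Put $\mu=1/(r-1)\ne1$. Then

$$
u_t=\big((1+\zeta_t)^\mu,\ (1-\zeta_t)^\mu,\ 1\big)/Z_t,\qquad 1\le Z_t\le3\cdot2^\mu .
$$

Let $v=(1,1,-2)$, so that $\langle v,w^*\rangle=0$. The function $x^\mu$ is strictly convex or strictly concave. Hence $\langle v,u_t\rangle$ is always nonnegative or always nonpositive, and it is bounded away from zero when $|\zeta_t|\ge\xi/17$.

Lemma B.1 and $\|w_t\|\le T_t$ give $\liminf_t|\langle v,w_t\rangle|/\|w_t\|>0$. The normalized iterates therefore stay away from $w^*$. By compactness of the unit sphere, their gap stays away from zero. ∎

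### B.3 Proof of Proposition 3.6

Let $f_1=(2,-1,-1)^\top/\sqrt6$ and $f_2=(0,1,-1)^\top/\sqrt2$ be vectors in class space. We write features as rows.

**The margin problem.** The four constraints that compare a sample of class 2 or 3 with class 1 are

$$
a_{\chi,\psi}=\Big(-\sqrt{\tfrac32}\,f_1+\tfrac{\chi}{\sqrt2}f_2\Big)\big(-\tfrac14,\ \chi,\ \chi\psi\big),\qquad \chi,\psi\in\{\pm1\}.
$$

Their average is

$$
G=\tfrac{\sqrt6}8f_1(1,0,0)+\tfrac1{\sqrt2}f_2(0,1,0),\qquad \|G\|_*=\tfrac{\sqrt6}8+\tfrac1{\sqrt2}<1.02 .
$$

The matrix $w^*=f_1(1,0,0)+f_2(0,1,0)$ has spectral norm 1 and margin $\|G\|_*$ on these four constraints. Its other margins are $\sqrt{3/2}$ and $\sqrt2$. Hence $\gamma=\|G\|_*$.

**Nondegeneracy.** Any dual solution $p$ is supported on the four tight constraints and satisfies $\langle A^\top p,w^*\rangle=\|A^\top p\|_*$. In the basis $(f_1,f_2)$, this equality forces $A^\top p$ to have a symmetric left $2\times2$ block and a zero third column. These conditions read $\mathbb E_p\chi=\mathbb E_p\chi\psi=\mathbb E_p\psi=0$, so $p$ is uniform.

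The face $F$ is the segment $\{w^*+s f_0(0,0,1):|s|\le1\}$, where $f_0=(1,1,1)^\top/\sqrt3$. It contains every maximum-margin classifier. All its points have the same margins, and $w^*$ is its midpoint. The three conditions follow.

**The iterates.** We show by induction that $w_t=T_tf_1(1,0,0)+f_2y_t$, where the row $y_t$ has first entry zero and length at most $T_t$.

Swapping classes 2 and 3 while negating features 2 and 3 preserves such a matrix, and it preserves each batch. So constraints that are exchanged by this symmetry have equal weights $c_j(w_t)$. In batch $B_\pm$, the three exchanged pairs sum to

$$
\sqrt6f_1(1,0,0),\qquad \tfrac{\sqrt6}4f_1(1,0,0)+\sqrt2f_2(0,1,\pm1),\qquad 2\sqrt2f_2(0,1,\pm1).
$$

Thus $g_t$ is a positive multiple of $f_1(1,0,0)$ plus $h_\pm(w_t)f_2(0,1,\pm1)$, where $h_\pm$ is a fixed positive combination of the $c_j$. Orthogonalizing $m_t$ gives

$$
u_t=f_1(1,0,0)+f_2\,\frac{(0,1,\zeta_t)}{\sqrt{1+\zeta_t^2}},
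$$

which completes the induction. In particular $\|w_t\|=T_t$.

The smallest margin is at most $\langle G,w_t\rangle$. Also $1-(1+\zeta^2)^{-1/2}\ge\zeta^2/4$ for $|\zeta|\le1$. Therefore

$$
\operatorname{gap}(w_t)\ge\frac1{4\sqrt2\,T_t}\sum_{s<t}\eta_s\zeta_s^2 .
$$

Apply Lemma B.1 with $n=2$ and $\xi\ge1-\beta$, and note that $8\sqrt2\cdot17^2<4000$. ∎

## C More Notation and Useful Lemmas for the Convergence Analysis

Define the soft margin and the softmax weights by

$$
M(w)=-\log\sum_je^{-\langle a_j,w\rangle},\qquad p_j(w)=e^{M(w)-\langle a_j,w\rangle}.
$$

Then $M(w)\le\min_j\langle a_j,w\rangle$. We often use that $\|Au\|_\infty\le R$ on $\mathcal B$, so $\varphi$ is $R$-Lipschitz in $\ell_1$. Note also that $\gamma\le R$.

**Lemma C.1.** *Let $\varepsilon\le\gamma/(100R)$. For all large $t$ there is $q_t\in\mathcal P$ such that $\langle q_t,Au_t\rangle=\varphi(q_t)$ and*

$$
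\|p(w)-q_t\|_1\le5\varepsilon\qquad\text{for all $w$ on the segment }[w_t,w_{t+1}].
$$

*Proof.* For $j\in J_i$, let $S_{t,j}$ be the sum in Lemma A.1 with $h=c_j$ and $I=\{s:i\in B_s\}$. Then $(1-\nu)m_t+\nu g_t$ is a positive multiple of $\sum_j\theta_{t,j}c_j(w_t)a_j$, where

$$
\theta_{t,j}=n\lambda\Big(S_{t,j}+\frac{\nu}{(1-\nu)\delta}\mathbf 1\{i\in B_t\}\Big). \tag{6}
$$

Let $q_t\in\mathcal P$ be proportional to $(\theta_{t,j}c_j(w_t))_j$. The definition of $u_t$ gives $\langle q_t,Au_t\rangle=\varphi(q_t)$.

Denote the three terms of (2) by $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Since $\varepsilon\le1/100$, we have $\lambda\le1.011\delta$ and $2R\eta/\lambda\le2\varepsilon_3\le0.02$. For large $t$, Lemma A.1 gives

$$
e^{-2.07\varepsilon_1-2\varepsilon_3}\le\theta_{t,j}\le1+2.03\varepsilon_1+1.03\varepsilon_2+2.05\varepsilon_3 .
$$

So $|\log\theta_{t,j}|\le2.1\varepsilon$. Along the segment, $\log c_j$ changes by at most $2R\eta\le0.02\varepsilon$. With $\hat c=c/\|c\|_1$, we obtain

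$$
\big|\log\big(\hat c_j(w)/q_{t,j}\big)\big|\le4.24\varepsilon,\qquad\text{and hence}\qquad \|\hat c(w)-q_t\|_1\le4.5\varepsilon. \tag{7}
$$

It remains to replace $\hat c$ by $p$. We have $\|c\|_1=\sum_i(1-e^{-\ell_i})\ge1-e^{-L}$. On the segment, (7) gives

$$
-\langle\nabla L(w),u_t\rangle=\|c\|_1\langle\hat c,Au_t\rangle\ge\|c\|_1(\gamma-4.5R\varepsilon)\ge\tfrac\gamma2\big(1-e^{-L(w)}\big).
$$

Since $T_t\to\infty$, the loss tends to zero along the piecewise linear path. All factors $e^{-\ell_i}$ then tend to 1, so $\|\hat c-p\|_1\to0$ along the path. With (7), this proves the lemma. ∎

Parametrize the path by $w(\tau)=w_t+(\tau-T_t)u_t$ for $T_t\le\tau<T_{t+1}$. On this interval write $u=u_t$, $q=q_t$ and $p=p(w(\tau))$. A prime denotes $d/d\tau$, and statements about derivatives hold for almost every large $\tau$. By Lemma C.1,

$$
M'=\langle p,Au\rangle\ \ge\ \varphi(q)-5R\varepsilon\ \ge\ \varphi(p)-10R\varepsilon. \tag{8}
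$$

For a fixed $\bar p\in\mathcal P$ we have $\mathrm{KL}(\bar p\|p(w))=\sum_j\bar p_j\log\bar p_j+\langle\bar p,Aw\rangle-M(w)$. Therefore

$$
\mathrm{KL}(\bar p\|p)'=\langle\bar p,Au\rangle-M'. \tag{9}
$$

Now let $\mathcal C\subset\mathcal P$ be nonempty and compact, and let $\bar p(\tau)$ minimize $\mathrm{KL}(\cdot\|p)$ over $\mathcal C$. The minimum value is $2R$-Lipschitz in $\tau$, and

$$
\Big(\min_{\bar p\in\mathcal C}\mathrm{KL}(\bar p\|p)\Big)'=\langle\bar p(\tau),Au\rangle-M'. \tag{10}
$$

Indeed, the function in (9) with $\bar p$ frozen at $\bar p(\tau)$ lies above the minimum and touches it at $\tau$. So the two derivatives agree wherever both exist.

For $p\in\mathcal P$ with positive entries and $\kappa>0$, define

$$
D(p)=\min_{\bar p\in\mathcal P^*}\mathrm{KL}(\bar p\|p),\qquad \sigma(\kappa)=\inf\{\varphi(p)-\gamma:\ D(p)\ge\kappa\},
$$

with $\inf\emptyset=\infty$.

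**Lemma C.2.** *We have $\sigma(\kappa)>0$. If $\varepsilon\le\min\{\gamma,\sigma(\kappa)\}/(100R)$, then $D(p(w(\tau)))\le\kappa$ for all large $\tau$.*

*Proof.* Suppose that $\varphi(p^k)\to\gamma$. A subsequence converges to some $\bar p\in\mathcal P^*$, and along it $D(p^k)\le\mathrm{KL}(\bar p\|p^k)\to0$. Hence $\sigma(\kappa)>0$.

If $\sigma(\kappa)=\infty$, there is nothing more to prove. Otherwise, whenever $D\ge\kappa$, (8) and (10) give

$$
D'\le\gamma-\varphi(p)+10R\varepsilon\le-\sigma(\kappa)/2 .
$$

So $D$ reaches $[0,\kappa]$ in finite time and cannot leave it afterwards. ∎

## D Proof of Theorem 3.1

### D.1 The threshold

Every vertex $v$ of $\mathcal B$ satisfies $\langle\bar p,Av\rangle\le\gamma$ for all $\bar p\in\mathcal P^*$. Call $v$ *good* if equality always holds, and *bad* otherwise. Bad vertices exist, because $v$ and $-v$ cannot both be good.

For each bad vertex, choose a dual solution that gives strict inequality. Let $p^\circ\in\mathcal P^*$ be the average of these finitely many solutions. Then

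$$
\Delta:=\min_{v\text{ bad}}\big(\gamma-\langle p^\circ,Av\rangle\big)>0. \tag{11}
$$

Set

$$
\kappa=\frac{\Delta^2}{32R^2},\qquad \varepsilon^*=\frac{\min\{\gamma,\ \Delta,\ \sigma(\kappa)\}}{100R}. \tag{12}
$$

By Lemma C.2, $\varepsilon^*>0$. From now on let $\varepsilon\le\varepsilon^*$. Choose $\tau_0$ so that the conclusions of Lemmas C.1 and C.2 hold for $\tau\ge\tau_0$.

### D.2 Comparing the two losses

Let $p^*(\tau)\in\mathcal P^*$ attain $D(p)$. Define

$$
b_0=\gamma-\langle p^\circ,Au\rangle,\qquad b_1=\gamma-\langle p^*(\tau),Au\rangle .
$$

**Lemma D.1.** *For $\tau\ge\tau_0$ we have $2b_1\le b_0$.*

*Proof.* By Pinsker's inequality and Lemma C.1,

$$
\|p^*(\tau)-q\|_1\le\sqrt{2\kappa}+5\varepsilon\le\frac\Delta{2R}.
$$

The update $u$ maximizes $\langle q,A\,\cdot\,\rangle$ over the polytope $\mathcal B$. So it is a convex combination of vertices $v$ with $\langle q,Av\rangle=\varphi(q)\ge\gamma$. Both $b_0$ and $b_1$ are affine in $u$, so it suffices to check each such vertex.

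If $v$ is good, both losses are zero. If $v$ is bad, then by (11),

$$
\gamma-\langle p^*(\tau),Av\rangle\le\langle q-p^*(\tau),Av\rangle\le\frac\Delta2\le\frac12\big(\gamma-\langle p^\circ,Av\rangle\big).\qquad∎
$$

### D.3 The potential

Let $K=\mathrm{KL}(p^\circ\|p)$. By (9) and (10),

$$
K'=\gamma-b_0-M',\qquad D'=\gamma-b_1-M' .
$$

Define the Lipschitz function $\Phi=M+2D-K$. The terms in $M'$ cancel in its derivative, and Lemma D.1 gives

$$
\Phi'=\gamma+b_0-2b_1\ge\gamma .
$$

Since $D\le K$ and $D\le\kappa$, for $\tau\ge\tau_0$ we get

$$
\min_j\langle a_j,w(\tau)\rangle\ \ge\ M\ =\ \Phi+K-2D\ \ge\ \Phi(\tau_0)+\gamma(\tau-\tau_0)-\kappa .
$$

Enlarging $C$ to cover the finitely many earlier steps proves the first claim. Since $\|w_t\|\le\|w_0\|+T_t$, it follows that $\operatorname{gap}(w_t)=O(1/T_t)$.

Hoffman's bound (Hoffman, 1952) states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Apply it to $\{w\in\mathcal B:Aw\ge\gamma\mathbf 1\}$ at the point $w_t/\|w_t\|$. The largest violation is $\operatorname{gap}(w_t)$, which gives the last claim. ∎

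## E Proofs of Theorems 3.2 and 3.3

### E.1 Proof of Theorem 3.2

Here $\lambda_->0$. By Lemma A.1, the factors (6) eventually lie between two positive constants. So $u_t=A^\top q_t/\varphi(q_t)$, where $\varphi(q_t)\in[\gamma,R]$ and $q_{t,j}\le C_1\hat c_j(w_t)$.

We have $c_j(w)\le e^{-\langle a_j,w\rangle}$. Some margin is at most $\gamma\|w\|$, so

$$
\|c(w)\|_1\ge\frac1{1+e^{\gamma\|w\|}}\ge\frac12e^{-\gamma\|w\|}.
$$

Hence $q_{t,j}\le2C_1e^{-(\langle a_j,w_t\rangle-\gamma\|w_t\|)}$. Since $xe^{-x}\le1$ for $x\ge0$, this gives $\langle q_t,Aw_t\rangle\le\gamma\|w_t\|+2C_1|J|$.

Let $w^*$ be the maximum-margin classifier. Then

$$
\langle w_t,u_t\rangle\le\frac{\gamma\|w_t\|+2C_1|J|}{\varphi(q_t)},\qquad \langle w^*,u_t\rangle\ge\frac\gamma{\varphi(q_t)}.
$$

The second inequality implies $\|w_t\|\ge\gamma T_t/R-O(1)$.

Put $E_t=\|w_t\|-\langle w^*,w_t\rangle$. Using

$$
\|w_{t+1}\|\le\|w_t\|+\frac{2\eta_t\langle w_t,u_t\rangle+\eta_t^2}{2\|w_t\|},
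$$

we get $E_{t+1}-E_t\le C_2\eta_t/T_t$ for large $t$. The stepsizes are bounded, so $E_t=O(\log T_t)$. Finally, $\big\|w_t/\|w_t\|-w^*\big\|^2=2E_t/\|w_t\|=O(\log T_t/T_t)$. ∎

### E.2 Proof of Theorem 3.3

By (8), $M'\ge\gamma-5R\varepsilon>0$. Together with $\|w_t\|\le\|w_0\|+T_t$, this proves (a).

For (b), let $S$ be the support of $p^*$, and put $b_0=\gamma-\langle p^*,Au\rangle$.

**Step 1: curvature of the spectral ball.** Work in singular bases of $A^\top p^*$, and let $s_1\ge\dots\ge s_k>0$ be its nonzero singular values. Then $b_0=\sum_{i\le k}s_i(1-u_{ii})$.

For $u\in\mathcal B$, let $u_F\in F$ be the block diagonal matrix formed by $I_k$ and the lower right block of $u$. The rows and columns of $u$ have length at most 1. So

$$
\|u-u_F\|_{\rm Fro}^2\le\sum_{i\le k}\big(\|ue_i-e_i\|_2^2+\|u^\top e_i-e_i\|_2^2\big)\le4\sum_{i\le k}(1-u_{ii}).
$$

With $\alpha=s_k/(4R^2)$, this yields

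$$
\|A(u-u_F)\|_\infty^2\le b_0/\alpha. \tag{13}
$$

**Step 2: localization.** By the proof of (a), every limit point of $w(\tau)/\tau$ lies in $\mathcal B$ and has smallest margin in $[\gamma-5R\varepsilon,\gamma]$. For small $\varepsilon$, condition 2 and compactness show that its margins outside $S$ exceed $\gamma$ by a fixed amount. Hence $p_j(w(\tau))\to0$ for $j\notin S$.

From now on, define $M$ and $p$ by sums over $S$ only. This changes $M$ by $o(1)$. Identities (9) and (10) remain valid for vectors supported on $S$. For large $\tau$ we have

$$
\|p-q\|_1\le6\varepsilon,\qquad M'\ge\varphi(p)-12R\varepsilon. \tag{14}
$$

Restricting to $S$ can only decrease $K=\mathrm{KL}(p^*\|p)$. By Lemma C.2, for any prescribed $\kappa>0$ and all small enough $\varepsilon$, we therefore have $K\le\kappa$ for large $\tau$.

**Step 3: an error bound.** Let $w^*$ be as in condition 3, and let $Z$ be the linear space parallel to $F$. Define

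$$
\mathcal E=\Big\{\bar p\in\mathbb R^S:\ \sum_j\bar p_j=1,\ A^\top\bar p\perp Z\Big\},\qquad \tilde D=\min_{\bar p\in\mathcal E\cap\mathcal P}\mathrm{KL}(\bar p\|p).
$$

Since $p^*\in\mathcal E$, we have $\tilde D\le K$. By complementary slackness, $\langle a_j,w^*\rangle=\gamma$ for $j\in S$. Hence $\langle\bar p,Av\rangle=\gamma$ for all $\bar p\in\mathcal E$ and $v\in F$.

Because $w^*$ is in the relative interior of $F$, there are data-dependent constants $\omega,\omega'>0$ with

$$
\varphi(p)-\gamma\ge\max_{v\in F}\langle A^\top p,v-w^*\rangle\ge \omega\,\|\mathrm{Proj}_ZA^\top p\|_{\rm Fro}\ge \omega'\operatorname{dist}(p,\mathcal E).
$$

There is $\kappa_0>0$ such that if $K\le\kappa_0$, then $p_j\ge p_j^*/2$ on $S$ and the Euclidean projection of $p$ onto $\mathcal E$ lies in $\mathcal P$. Apply $\mathrm{KL}(\bar p\|p)\le\sum_{j\in S}(\bar p_j-p_j)^2/p_j$ to this projection. We obtain a data-dependent $C_0>0$ with

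$$
\sqrt{\tilde D}\le C_0\big(\varphi(p)-\gamma\big)\qquad\text{whenever }K\le\kappa_0. \tag{15}
$$

**Step 4: the potential.** Let $\tilde p$ attain $\tilde D$, and put $b_1=\gamma-\langle\tilde p,Au\rangle=\langle\tilde p,A(u_F-u)\rangle$. Since $u$ is a best response to $q$, we have $\langle q,A(u_F-u)\rangle\le0$. Pinsker's inequality, (13) and (14) now give

$$
b_1\le\langle\tilde p-q,A(u_F-u)\rangle\le\big(\sqrt{2\tilde D}+6\varepsilon\big)\sqrt{b_0/\alpha}\le\frac{b_0}2+\frac{2\tilde D+36\varepsilon^2}\alpha. \tag{16}
$$

Choose $\Lambda=C_0(1+4/\alpha)$ and $\kappa=\min\{\kappa_0,4/\Lambda^2\}$. Then $H:=\Lambda\sqrt{\tilde D}$ lies in $[0,2]$ for large $\tau$. Define

$$
\Phi=M+2\tilde D-K-\tfrac23\Lambda\tilde D^{3/2}.
$$

By (9) and (10),

$$
\Phi'=\gamma+b_0-(2-H)b_1+H(M'-\gamma).
$$

Inequality (16) gives $(2-H)b_1\le b_0+(4\tilde D+72\varepsilon^2)/\alpha$. Inequalities (14) and (15) give $H(M'-\gamma)\ge(1+4/\alpha)\tilde D-12R\Lambda\varepsilon\sqrt{\tilde D}$. Therefore

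$$
\Phi'\ \ge\ \gamma-\frac{72\varepsilon^2}\alpha+\tilde D-12R\Lambda\varepsilon\sqrt{\tilde D}\ \ge\ \gamma-\Big(\frac{72}\alpha+36R^2\Lambda^2\Big)\varepsilon^2 .
$$

The difference $\Phi-M$ is bounded, because $\tilde D\le K\le\kappa$. Integrating and using $\|w_t\|\le\|w_0\|+T_t$ proves (b). ∎
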